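\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Location and width of the phase transition in learning local
average treatment effects with defiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sign of the local average treatment effect (LATE) when the
share of defiers is only known to be at most $\eta$. \citet{zhu} showed that
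learning the sign is impossible if $\eta$ is of larger order than the IV
coefficient and trivial if it is of smaller order. We determine what happens
in between, for bounded outcomes and an unknown IV coefficient.

Sharp bounds locate the boundary at which the sign becomes identified. Our
main result gives the width of the transition: how far beyond this boundary a
population must lie to guarantee that the sign can be learned. With $n$
observations and $K$ outcome values, the width is of order
$n^{-1/2}+\min\{\eta,\sqrt{K/(n\log K)}\}$. We also find it up to a factor
$1+o(1)$ whenever $n,K\to\infty$ and $\eta\to0$. For unrestricted outcomes in
$[0,1]$, it is the usual sampling error plus $2\eta$. There is therefore a
third phase, in which the sign is identified by a margin far above $n^{-1/2}$
and still cannot be learned uniformly.
\end{abstract}

\section{Introduction}

An instrumental variables (IV) regression recovers the average effect on
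compliers if nobody defies the instrument \citep{ia}. A researcher who doubts
this may still accept that defiers are rare. This paper asks how much data
such a researcher needs to learn the sign of the effect.

The sample consists of $n$ iid copies of $(Y,D,Z)$. The instrument $Z$ and
the potential treatments $D(0),D(1)$ are binary, $D=D(Z)$ and $Y=Y(D)$. The
potential outcomes are bounded, and we scale them to lie in $[0,1]$. Write
$k_1=P(D=1\mid Z=1)$ and $k_2=P(D=1\mid Z=0)$. The following is in force
throughout.

\begin{assumption}
The vector $(Y(1),Y(0),D(1),D(0))$ and the instrument are independent,
$\pi=P(Z=1)\in(0,1)$ is known, and $0<k_2<k_1<1$.
\end{assumption}

Let $b$ and $c$ be the shares of compliers ($D(1)>D(0)$) and defiers
($D(1)<D(0)$), and let $\mu_1$ and $\mu_2$ be their average treatment effects.
Let $\tau=E(Y\mid Z=1)-E(Y\mid Z=0)$, so that the IV coefficient is
$\beta=\tau/(k_1-k_2)$. Then $b=k_1-k_2+c$ and, by \citet{air},
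\begin{equation}\label{eq:air}
b\mu_1=\tau+c\mu_2 .
\end{equation}

Suppose that $\beta<0$ and that we assume only $c\le\eta$. The main theorem of
\citet[Theorem 2]{zhu} is a phase transition. If $\eta\ll|\beta|$, then
$\mu_1<0$. If $\eta\gg|\beta|$ and an overlap condition holds, then every
valid confidence set for $\sign(\mu_1)$ is uninformative, even in populations
without defiers. That theorem treats $\beta$ as known and does not cover
$\eta\asymp|\beta|$; the exact boundary is given there only for binary
outcomes. Three questions remain.
\begin{itemize}
\item Where is the boundary for a general outcome?
\item How far beyond it must a population be for a sample of size $n$ to
reveal the sign?
\item Does the answer change when the defiers we allow for are really present?
\end{itemize}

\subsection{Background and summary of the results}

We measure distance from the boundary by the \emph{margin} $m$, which is minus
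the largest value of $b\mu_1$ compatible with the observed distribution and
with $c\le\eta$. A negative sign is identified exactly when $m>0$.

Without defiers, $m=|\beta|(k_1-k_2)-B$, where $B$ is an integral of two
observed quantile functions. The change from impossible to easy then takes
place as $m$ moves through a window of order $n^{-1/2}$
(Theorem~\ref{thm:location}). This contains the theorem of \citet{zhu}.

With defiers, the margin can be larger. Defiers may leave a trace in the
observed distribution, by violating the inequalities that monotonicity
implies. Such a trace pins down some of their outcomes, so fewer defiers are
left to be placed where they would overturn the sign. The statistical problem
is that the trace can be scattered over many outcome values.

Our main result, Theorem~\ref{thm:width}, says how much of this information
can be extracted. Let the outcome take $K$ equally spaced values, and let the
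true share of defiers be at most $\lambda\le\eta$. Define the \emph{width} $w$
as the smallest margin above which a valid confidence set can report the sign
with probability $1-\alpha$. Put $N=n\pi(1-\pi)$ and
$z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal
distribution function. As $n,K\to\infty$ and $\eta\to0$, at any relative
rates,
\[
w\sim\frac{z_\alpha}{\sqrt N}+\rho_1\Psi\Big(\frac{\lambda}{\rho_1}\Big)
+\rho_0\Psi\Big(\frac{\lambda}{\rho_0}\Big),\qquad
\rho_1^2=\frac{k_2K}{N\log K},\quad \rho_0^2=\frac{(1-k_1)K}{N\log K}.
\]
Here $\Psi$ is a universal bounded concave function with $\Psi(x)\sim x$ at
zero. We also give the order of $w$ for every $n$ and $K$.

In particular, the transition is abrupt on the scale of $\eta$ only if
$n\eta^2\gg K/\log K$. For unrestricted outcomes it never is: an intermediate
phase of width $2\eta$ remains.

\subsection{Related literature}

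The identification problem is well understood. \citet{hlm}, \citet{kit21} and
\citet{noack} derive sharp bounds without monotonicity, and trimming arguments
of the kind used here go back to \citet{hm}. Our formula for the margin is a
convenient form of these bounds, and we do not claim it as a new
identification result. The testable inequalities are those of \citet{bp} and
\citet{kit15}. A different response to defiers is offered by \citet{dc}.

On inference, the closest work is \citet{noack}, who builds bootstrap
confidence sets for the region in which a conclusion about LATE survives.
\citet{pic} treats binary outcomes and also relaxes independence. \citet{jls}
obtain valid one-sided inference on partially identified effects from weak
duality. \citet{skk} study efficient estimation of sharp bounds for principal
strata under regularity conditions, allow a cap on violations of monotonicity,
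and derive the influence function in their general model for finite outcomes.
To our knowledge, the minimax width of the transition has not been determined
before, even in rate.

Our methods come from the estimation of nonsmooth functionals. Estimating a
smooth approximation without bias, and proving lower bounds with matched
priors, follow \citet{lns} and \citet{cl}; see \citet{pw} for the duality
between the two. The logarithmic gain for the $L_1$ distance is due to
\citet{vv} and \citet{jhw}, and we take from the latter the use of
$p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. \citet{cjkl} determine the sample
complexity of tolerant distribution testing up to a logarithmic factor. The
bound on defiers acts like their tolerance. In our problem the functional is
weighted and the bound must be allocated across outcome values, and we need
the exact constant at every level of the bound. This is what produces $\Psi$.

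\section{When can the sign of LATE be learned?}

Fix $\alpha\in(0,1/2)$ and write $x_+=\max\{x,0\}$. Let
\[
\kappa_1=k_2,\qquad \kappa_0=1-k_1,\qquad
\kappa=\min\{\kappa_0,\kappa_1,k_1-k_2\}.
\]
For an integer $K\ge2$ let $\Ycal_K=\{0,\frac1{K-1},\dots,1\}$, and let
$\Ycal_\infty=[0,1]$. The parameter $\theta$ is the law of
$(Y(1),Y(0),D(1),D(0))$. The space $\Theta_K(\eta)$ consists of all $\theta$
with the given $k_1,k_2$, with potential outcomes in $\Ycal_K$, and with
$c\le\eta$. For $\theta\in\Theta_K(\eta)$, the margin is
\[
m(\theta)=-\max\big\{b(\tilde\theta)\mu_1(\tilde\theta):\
\tilde\theta\in\Theta_K(\eta)\text{ and }\theta\text{ give the same law of }
(Y,D,Z)\big\}.
\]
By Lemma~\ref{lem:id}, the maximum is attained and does not depend on $K$.

A confidence set $CS$ is a subset of $\{-1,0,1\}$ computed from the sample,
possibly with randomization. It is \emph{valid} if
$P_\theta(\sign(\mu_1)\in CS)\ge1-\alpha$ for all $\theta\in\Theta_K(\eta)$.
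This is a finite-sample requirement.

\subsection{Populations without defiers: the location of the transition}

Let $Q_1$ and $Q_0$ be the quantile functions of $Y$ given $(D,Z)=(1,0)$ and
given $(D,Z)=(0,1)$. With $\bar\eta=\min\{\eta,\kappa_0,\kappa_1\}$, define
\[
\Delta(u)=Q_1(1-u/\kappa_1)-Q_0(u/\kappa_0),\qquad
B=\int_0^{\bar\eta}\Delta(u)_+\,du .
\]

\begin{thm}[Location]\label{thm:location}
Let $n\ge1$, $2\le K\le\infty$ and $\eta\in[0,1]$. Let
$\theta\in\Theta_K(0)$ have $\beta<0$. Then its margin is
$m=|\beta|(k_1-k_2)-B$, and the following hold.\\
(1) If $m\le0$, every valid $CS$ has $P_\theta(CS=\{-1\})\le\alpha$. If $m<0$,
it also has $P_\theta(\{-1,1\}\subset CS)\ge1-2\alpha$.\\
(2) If $m>0$, every valid $CS$ has
$P_\theta(CS=\{-1\})\le\alpha+\sqrt n\,m/v$, where
$v=(k_1-k_2)\max_d\Var_\theta(Y(d)\mid\text{complier})$.\\
(3) There is a valid $CS$, not depending on $\theta$ or $K$, such that
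$P_\theta(CS=\{-1\})\ge1-100/(\alpha Nm^2)$ whenever $m>0$.
\end{thm}

No overlap condition is needed, and $k_1,k_2$ may vary with $n$. For a binary
outcome,
\[
B=\min\{\eta,\ P(Y=D=1\mid Z=0),\ P(Y=D=0\mid Z=1)\},
\]
which gives the boundaries in Theorems 3 and 4 of \citet{zhu}.

\begin{rem}\label{rem:zhu}
\citet{zhu} also imposes $|\mu_1|\ge|\beta|$ and
$\sign(\mu_1)=\sign(\mu_2)$. Under these restrictions, an observationally
equivalent population with $\mu_1>0$ exists if and only if
\begin{equation}\label{eq:zhu}
\int_0^{\bar\eta}(\Delta(u)-|\beta|)_+\,du\ \ge\ 2|\beta|(k_1-k_2),
\end{equation}
and then both conclusions of part (1) hold. The overlap condition of that
paper bounds $\Delta$ away from zero near $u=0$. Hence, as $\eta\to0$,
(\ref{eq:zhu}) holds if $\eta\gg|\beta|$. If $\eta\ll|\beta|$, then $\mu_1<0$
by (\ref{eq:air}). This recovers Theorem 2 there.
\end{rem}

\subsection{Populations with defiers: the width of the transition}

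We now hold $\pi,k_1,k_2$ fixed. For $0\le\lambda\le\eta$, the width
$w=w(n,K,\eta,\lambda)$ is the infimum of all $\delta\ge0$ for which some
valid $CS$ satisfies
\[
P_\theta(CS=\{-1\})\ge1-\alpha\quad\text{for all }\theta\in\Theta_K(\lambda)
\text{ with }m(\theta)>\delta .
\]
Validity and the margin still refer to $\eta$. Thus $\lambda=0$ asks for power
under monotonicity only, and $\lambda=\eta$ asks for power on the whole
parameter space. Positive signs are handled by replacing $Y$ with $1-Y$.

To define $\Psi$, call two real random variables $(V_0,V_1)$ a \emph{matched
pair} if all their moments are finite and their characteristic functions agree
on $[-1,1]$. For $\ell,x\ge0$, let
\begin{gather*}
\Gamma(\ell)=\sup\big\{(1-\ell)E(V_1)_+-E(V_0)_+:\ (V_0,V_1)
\text{ is a matched pair}\big\},\\
\bar\Gamma(\ell)=\Big(\int_0^1y^2\,\Gamma(\ell/y)^2dy\Big)^{1/2},\qquad
\Psi(x)=\min_{\ell\ge0}\big\{\ell x+\bar\Gamma(\ell)\big\}.
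\end{gather*}
One can think of $\ell$ as the shadow price of defiers.
Lemma~\ref{lem:psi} shows that $\Psi$ is concave and nondecreasing, that
$\Psi(x)/x\to1$ as $x\to0$, and that $\Psi(x)\to\Gamma(0)/\sqrt3<\infty$ as
$x\to\infty$. Finally, let
\[
\rho=\sqrt{\frac{K}{N\log K}},\qquad\rho_d=\sqrt{\kappa_d}\,\rho .
\]
For $K=\infty$ we set $\rho=\infty$ and
$\rho_d\Psi(\lambda/\rho_d)=\lambda$.

\begin{thm}[Width of the phase transition]\label{thm:width}
Let $0\le\lambda\le\eta\le\kappa/8$ and $2\le K\le\infty$.\\
(1) There is a constant $C$, depending only on $(\alpha,\pi,k_1,k_2)$, such
that for all $n\ge1$,
\[
C^{-1}\big(n^{-1/2}+\min\{\lambda,\rho\}\big)\ \le\ w\ \le\
C\big(n^{-1/2}+\min\{\lambda,\rho\}\big).
\]
(2) Along any sequence with $n\to\infty$, $\eta\to0$ and $K\to\infty$ (or
$K=\infty$),
\[
w=(1+o(1))\left\{\frac{z_\alpha}{\sqrt N}
+\rho_1\Psi\Big(\frac\lambda{\rho_1}\Big)
+\rho_0\Psi\Big(\frac\lambda{\rho_0}\Big)\right\}.
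\]
In particular, $w\sim z_\alpha/\sqrt N+2\lambda$ if $\lambda/\rho\to0$.
\end{thm}

The next result specializes to small violations of monotonicity that exceed
the sampling error.

\begin{cor}[A third phase]\label{cor}
Let $\lambda=\eta$ and $n^{-1/2}\ll\eta\ll1$.\\
(1) $w=o(\eta)$ if and only if $n\eta^2\gg K/\log K$.\\
(2) If $n\eta^2\ll K/\log K$ or $K=\infty$, then $w\sim2\eta$. Moreover, for
each $\eps>0$, every valid $CS$ has $P_\theta(CS=\{-1\})\le\alpha+o(1)$ at
some $\theta\in\Theta_K(\eta)$ with $m(\theta)\ge(2-\eps)\eta$. This is so
even if $CS$ may use the true value of $\beta$.
\end{cor}

These results have three implications.

First, identification and learnability have different boundaries. In
Corollary~\ref{cor}(2) the margin is of larger order than $n^{-1/2}$, yet in
the worst case no valid procedure does better than ignoring the data. By
Theorem~\ref{thm:location}(3), this cannot happen without defiers.

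Second, the gap is as large as it could be. By (\ref{eq:air}),
$m\le-\tau+\eta$. A margin above $2\eta$ therefore forces $\tau<-\eta$, in
which case (\ref{eq:air}) alone shows that $\mu_1<0$. For unrestricted
outcomes, sharp bounds give no first-order improvement on this crude
comparison in the worst case.

Third, the resolution of the outcome matters. The trace left by defiers starts
to be usable at $n\asymp K/(\eta^2\log K)$, and $\Psi$ describes the whole
crossover.

\begin{rem}
The number $\Gamma(0)$ is the least uniform error in approximating $|v|$ on
$\RR$ by an entire function $H$ of exponential type at most one. Indeed, such
an $H$ has equal means under a matched pair, which bounds $\Gamma(0)$ by the
error. Lemma~\ref{lem:psi}(2) with $\ell=0$ and $H=2h-v+\Gamma(0)$ gives the
reverse bound. This error is Bernstein's constant $0.2801\ldots$
\citep[see][]{lub}, which also appears in \citet{cl}. The proofs do not use
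this fact.
\end{rem}

\begin{rem}
For bounded $K$, Theorem~\ref{thm:width} gives the order $n^{-1/2}$ but not
the constant. We have no closed form for $\Psi$ between its two limits. The
procedure used when $\lambda\gtrsim\rho$ is randomized and is meant to
establish the bound; its constants are not tuned for applications.
\end{rem}

\appendix
\section{Proofs}

We write $\pi_1=\pi$, $\pi_0=1-\pi$, $\|X\|_2=(EX^2)^{1/2}$, and $|\nu|$ for
the mass of a nonnegative measure $\nu$. A procedure \emph{rejects} if it
reports $\{-1\}$. Our procedures otherwise report $\{-1,0,1\}$, so they are
valid if they reject with probability at most $\alpha$ whenever $m\le0$.
Conversely, every valid $CS$ has this property, because $m\le0$ means that an
observationally equivalent population has $\mu_1\ge0$.

\subsection{Proof of Theorem \ref{thm:location}}

Two lemmas are needed. Let $P_{dz}(A)=P(Y\in A,D=d\mid Z=z)$, so that
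$|P_{d,1-d}|=\kappa_d$. Let $R_d$ be the positive part of the signed measure
$P_{d,1-d}-P_{dd}$. For $0\le t\le s\le1$, define
\begin{align*}
L(s,t)&=\tau+\eta(s-t)+\int(y-s)_+dP_{10}+\int(t-y)_+dP_{01},\\
R(s,t)&=\int(s-y)_+dR_1+\int(y-t)_+dR_0 .
\end{align*}
Let $m_0=-\tau-B$.

\begin{lem}\label{lem:id}
(1) Let $P_{dz}$ be nonnegative measures on $\Ycal_K$ with the masses implied
by $k_1,k_2$. They are generated by a population with
$P(Y(d)\in\cdot\,,\text{defier})=\nu_d$, $d=0,1$, if and only if
$R_d\le\nu_d\le P_{d,1-d}$ and $|\nu_0|=|\nu_1|$.\\
(2) For $\theta\in\Theta_K(\eta)$, we have
$m=\max_{0\le t\le s\le1}\{R(s,t)-L(s,t)\}$ and $m_0\le m\le m_0+2c$.
\end{lem}

\begin{proof}
(1) Given $\nu_d$, the sub-distribution of $Y(d)$ must be $P_{d,1-d}-\nu_d$
for units with $D(0)=D(1)=d$, and $P_{dd}-P_{d,1-d}+\nu_d$ for compliers.
These two measures and $\nu_d$ are nonnegative exactly when
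$R_d\le\nu_d\le P_{d,1-d}$. If $|\nu_0|=|\nu_1|$, the two complier measures
have equal mass and the four shares sum to one. We obtain a population by
coupling $Y(0)$ and $Y(1)$ independently within types and setting outcomes
that are never observed to zero.

(2) By (1) and (\ref{eq:air}), $-m-\tau$ is the maximum of
$\int y\,d\nu_1-\int y\,d\nu_0$ over $R_d\le\nu_d\le P_{d,1-d}$ and
$c'\in[0,\eta]$, subject to $|\nu_1|=c'=|\nu_0|$. The densities
$d\nu_d/dP_{d,1-d}$ range over weak-$*$ compact convex sets. So the maximum is
attained, and by the minimax theorem it equals
\[
\inf_{s,t\in\RR}\{\eta(s-t)_++f_1(s)+f_0(t)\},
\]
where $f_1(s)=\int(y-s)_+dP_{10}-\int(s-y)_+dR_1$ and
$f_0(t)=\int(t-y)_+dP_{01}-\int(y-t)_+dR_0$. Write the objective as
\[
[(\eta-c)(s-t)_++c(t-s)_+]+[f_1(s)+cs]+[f_0(t)-ct].
\]
Since $|R_d|\le c\le\kappa_d$, no bracket increases when $s$ and $t$ are
projected onto $[0,1]$. Since $f_1$ is nonincreasing, we may also take
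$s\ge t$. This proves the formula for $m$.

Now replace $R_0,R_1$ by zero. For a given $c'\le\bar\eta$, it is optimal to
take the top part of $P_{10}$ and the bottom part of $P_{01}$, with value
$\int_0^{c'}\Delta$. As $\Delta$ is nonincreasing, the maximum over $c'$ is
$B$. The same duality gives $m_0=\max(-L)$. Finally,
$0\le R(s,t)\le|R_0|+|R_1|\le2c$.
\end{proof}

\begin{lem}\label{lem:plug}
There are estimators $\hat L$ and $\hat m_0$ such that, for all $\theta$,
\[
\big\|\sup_{s,t}|\hat L-L|\big\|_2\le3/\sqrt N,\qquad
\|\hat m_0-m_0\|_2\le5/\sqrt N .
\]
If $n\to\infty$, $\eta\to0$ and $\eps>0$ is fixed, then eventually, for either
sign,
\[
\sup_\theta P_\theta\big(\pm2\sqrt N(\hat m_0-m_0)\ge z_\alpha+\eps\big)
\le\alpha .
\]
\end{lem}

\begin{proof}
The estimator $\hat\tau=N^{-1}\sum_i(Y_i-\frac12)(Z_i-\pi)$ is unbiased for
$\tau$ and has variance at most $1/(4N)$. Let $S_1(y)=P_{10}((y,1])$ and
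$S_0(y)=P_{01}([0,y])$. Let $\hat S_d(y)$ be the corresponding sample count
divided by $n\pi_{1-d}$. It is unbiased with variance at most $S_d(y)/N$. The
first bound follows by Minkowski's inequality for
$\hat L=\hat\tau+\eta(s-t)+\int_s^1\hat S_1+\int_0^t\hat S_0$.

Next,
\[
B=\max_{0\le c'\le\eta}\Big\{\sum_d\int_0^1\min\{c',S_d(y)\}\,dy-c'\Big\},
\]
because the expression in braces equals $\int_0^{c'}\Delta$ for
$c'\le\min_d\kappa_d$ and is nonincreasing afterwards. Define $\hat B$ by
substituting $\hat S_d$, and let $\hat m_0=-\hat\tau-\hat B$. For
$c'\le\eta$,
\[
|\min\{c',\hat S_d\}-\min\{c',S_d\}|\le2\sqrt\eta\,|\hat S_d^{1/2}-S_d^{1/2}| .
\]
Also $E(\hat S_d^{1/2}-S_d^{1/2})^2\le\Var(\hat S_d)/S_d\le1/N$ when $S_d>0$,
and $\hat S_d=0$ otherwise. Hence $\|\hat B-B\|_2\le4\sqrt{\eta/N}$, which
gives the second bound.

If $\eta\to0$, then $\sqrt N(\hat B-B)\to0$ in probability, uniformly. The
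summands of $\hat\tau$ are bounded. So any sequence of populations has a
subsequence along which $2\sqrt N(\hat\tau-\tau)$ converges to a centered
normal law with variance at most one. The last claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:location} and Remark \ref{rem:zhu}}]
Lemma~\ref{lem:id} with $c=0$ gives $m=m_0$.

The first claim of (1) was noted at the start of the appendix. If $m<0$, the
observed law is generated both by $\theta$, with $\mu_1<0$, and by a
population with $\mu_1>0$. Each of $-1$ and $1$ is thus omitted with
probability at most $\alpha$.

For (2) we may assume $m\le v$. Let $d$ attain the maximum in $v$, and let
$\bar y$ be the complier mean of $Y(d)$. Reweight the compliers by
$1+(2d-1)m(Y(d)-\bar y)/v\ge0$. This raises $\tau$ by $m$ and leaves
$k_1,k_2,P_{10},P_{01}$ unchanged, so the new margin is zero. The
$\chi^2$-divergence per observation is at most $m^2/v$. By Pinsker's
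inequality, the two sample laws are within
$\sqrt{nm^2/(2v)}\le\sqrt n\,m/v$ in total variation.

For (3), reject if $\hat m_0>5/\sqrt{\alpha N}$. This is valid by
Lemma~\ref{lem:plug}, Chebyshev's inequality and $m_0\le m$. If
$m_0>10/\sqrt{\alpha N}$, it fails to reject with probability at most
$100/(Nm_0^2)$. Otherwise the asserted bound is trivial.

For the remark, (\ref{eq:air}) shows that $\mu_1\ge|\beta|$ is equivalent to
$c(\mu_2-|\beta|)\ge2|\beta|(k_1-k_2)$, which forces $\mu_2>0$. The largest
feasible $c\mu_2$ for a given $c$ is $\int_0^c\Delta$. Maximizing over
$c\le\bar\eta$ gives (\ref{eq:zhu}).
\end{proof}

\subsection{Properties of $\Psi$}

Let $\Scal$ be the space of real Schwartz functions whose Fourier transform is
supported in $[-1,1]$. Fix an even $\chi\in\Scal$ with
$0\le\chi\le\chi(0)=1$. Given $\eps\in(0,1)$, let $\varphi$ be the probability
density proportional to $\chi(\eps v)$, and let $h_0$ be the convolution of
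$v_+$ with $\varphi$. The function $g(v)=v_+-h_0(v)$ is continuous and decays
faster than any power.

A \emph{design} assigns to each $y\in[0,1]$ a number $\phi(y)\ge0$ and a
matched pair $(V_0^y,V_1^y)$ with $E(V_0^y)_+\le E(V_1^y)_+$. The assignment
must be constant on each of finitely many intervals. Its \emph{size},
\emph{cost} and \emph{gain} are
\[
\int_0^1\phi^2dy,\qquad\int_0^1\phi\,E(V_1^y)_+dy,\qquad
\int_0^1y\,\phi\,\{E(V_1^y)_+-E(V_0^y)_+\}dy .
\]
Part (2) of the next lemma yields the procedure, and part (3) yields the least
favorable priors.

\begin{lem}\label{lem:psi}
(1) $\Gamma$ is finite, continuous and nonincreasing. It is positive on
$[0,1)$ and zero on $[1,\infty)$. $\Psi$ is continuous, concave and
nondecreasing, with $\Psi(x)/x\to1$ as $x\to0$ and
$\Psi(x)\to\Gamma(0)/\sqrt3$ as $x\to\infty$.\\
(2) For each $\ell\ge0$ there is $u\in\Scal$ such that $h=h_0+u$ satisfies
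\[
-\ell v_+-\Gamma(\ell)-\eps\le h(v)-v_+\le\eps\qquad\text{for all }v\in\RR .
\]
For fixed $\eps$, finitely many functions $u$ suffice for all $\ell$.\\
(3) For $x>0$, there are designs of size at most $1$ and cost at most $x$ with
gain exceeding any given number below $\Psi(x)$.
\end{lem}

\begin{proof}
\textbf{Step 1:} proof of (1).

The two laws of a matched pair have the same convolution with $\varphi$. Hence
$Eh_0(V_1)=Eh_0(V_0)$, that is,
\begin{equation}\label{eq:g}
E(V_1)_+-E(V_0)_+=Eg(V_1)-Eg(V_0).
\end{equation}
So $\Gamma$ is finite. As a supremum of nonincreasing affine functions, it is
nonincreasing, convex and lower semicontinuous, hence continuous on
$[0,\infty)$. The pair $(0,0)$ is optimal for $\ell\ge1$.

For positivity, take a real Schwartz function $f$ whose Fourier transform is
$1$ on $[-1,1]$. Let $f_a(v)=\frac12\{f(v+a)+f(v-a)\}-f(v)$, so that
$\int(1+|v|)|f_a|\,dv=O(a^2)$ as $a\downarrow0$. The measures
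\[
\delta_0+(f_a)_+dv\qquad\text{and}\qquad
\tfrac12(\delta_a+\delta_{-a})+(-f_a)_+dv
\]
have equal Fourier transforms on $[-1,1]$. After normalization they form a
matched pair with $E(V_0)_+/E(V_1)_+=O(a)$. Thus $\Gamma(\ell)>0$, and so
$\bar\Gamma(\ell)>0$, for $\ell<1$.

The function $\bar\Gamma$ is continuous and nonincreasing, with
$\bar\Gamma(0)=\Gamma(0)/\sqrt3$ and $\bar\Gamma(1)=0$. Hence
$\min\{\ell x,\bar\Gamma(\ell)\}\le\Psi(x)\le\min\{x,\bar\Gamma(0)\}$ for every
$\ell$. This gives both limits. The other claims hold because $\Psi$ is a
minimum of nondecreasing affine functions.

\textbf{Step 2:} proof of (2).

For $u_0,u_1\in C_0(\RR)$, let
\[
\Lambda(u_0,u_1)=\sup(u_0-g)+\sup(u_1+g-\ell v_+),\qquad
\Lambda_*=\inf_{u\in\Scal}\Lambda(u,-u).
\]
Both suprema are nonnegative, and $\Lambda$ is convex and Lipschitz. By the
Hahn--Banach and Riesz theorems, there are finite signed measures
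$\nu_0,\nu_1$ such that $\nu_1-\nu_0$ annihilates $\Scal$ and
\[
\int u_0\,d\nu_0+\int u_1\,d\nu_1\le\Lambda(u_0,u_1)-\Lambda_*
\qquad\text{for all }u_0,u_1\in C_0(\RR).
\]
Scaling up one argument gives $\int u\,d\nu_j\le\sup u$ for all
$u\in C_0(\RR)$. So each $\nu_j$ is nonnegative with mass at most one. Take
$u_0=g$ and let $u_1+g\ge0$ increase to $\ell v_+$. Then
$\Lambda(u_0,u_1)=0$, and we get
\begin{equation}\label{eq:hb}
\int g\,d(\nu_1-\nu_0)-\int\ell v_+\,d\nu_1\ge\Lambda_* .
\end{equation}

For small $a>0$, the measures $\chi(av)\nu_j(dv)$ have all moments and equal
Fourier transforms on $[-1+a,1-a]$. In particular their masses are equal.
Complete both to probability laws by an atom at zero, and multiply the
resulting variables by $1-a$. This is a matched pair. By (\ref{eq:g}),
\[
\Gamma(\ell)\ge\int g((1-a)v)\chi(av)\,d(\nu_1-\nu_0)-\int\ell v_+\,d\nu_1 .
\]
Letting $a\to0$ and using (\ref{eq:hb}) gives $\Gamma(\ell)\ge\Lambda_*$.

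Choose $\tilde u\in\Scal$ with
$\Lambda(\tilde u,-\tilde u)\le\Gamma(\ell)+\eps/2$, and put
$A=\sup(\tilde u-g)\ge0$. Then
$-\ell v_+-\Gamma(\ell)-\eps/2\le\tilde u-A-g\le0$. Let
$u=\tilde u-A\chi(a\,\cdot)$, so that $h-v_+=u-g$. The lower bound persists
because $\chi\le1$. For small $a$ we have $u-g\le\eps$, because $\tilde u-g$
vanishes at infinity and $0\le\chi(a\,\cdot)\to1$ locally uniformly.

Finally, round $\ell$ down to a finite grid in $[0,1]$ so fine that $\Gamma$
rises by at most $\eps/2$. The function $u$ chosen for the grid point then
works for $\ell$.

\textbf{Step 3:} proof of (3).

Let $\Psi^*(x)\le x$ be the supremum of the gains in question. Given two
designs and $a\in[0,1]$, take $\phi=a\phi'+(1-a)\phi''$ and mix the two pairs
with weights proportional to $a\phi'$ and $(1-a)\phi''$. Cost and gain combine
linearly and size is convex. So $\Psi^*$ is concave and nondecreasing. Let
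$\ell\ge0$ be a supergradient at $x$. Every design of size at most one then
satisfies
\[
\Psi^*(x)-\ell x\ \ge\ \text{gain}-\ell\cdot\text{cost}
=\int_0^1\phi\,\{(y-\ell)E(V_1^y)_+-yE(V_0^y)_+\}dy .
\]
Partition $[0,1]$ into short intervals with left endpoints $y_j$. On the $j$th
interval, use a pair that nearly attains $\Gamma(\ell/y_j)$, and take $\phi$
proportional to $y_j\Gamma(\ell/y_j)$, normalized to size one. Use $\phi=0$
and the pair $(0,0)$ where $y_j=0$ or $y_j\le\ell$. The expression in braces is
nondecreasing in $y$ on each interval. So the integral is at least
$\bar\Gamma(\ell)$ minus an arbitrarily small amount. Thus
$\Psi^*(x)\ge\ell x+\bar\Gamma(\ell)\ge\Psi(x)$.
\end{proof}

\subsection{Auxiliary results for the upper bounds}

We begin by estimating the mass of $R_d$ at a single outcome value.

\begin{lem}\label{lem:cell}
Let $X_1,X_2$ be independent Poisson variables with means $n'\pi_{1-d}p$ and
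$n'\pi_dq$. Let $N'=n'\pi_0\pi_1$ and $r=(p-q)_+$. For $\eps\in(0,1)$,
$\ell\ge0$ and $T\ge1$, there is an estimator $\hat r(X_1,X_2)$ such that, for
all $p,q\ge0$,
\begin{gather*}
-\ell r-(\Gamma(\ell)+\eps)\frac{2\sqrt p}{T\sqrt{N'}}-\frac{C_\eps}{N'T^2}
\ \le\ E\hat r-r\ \le\ \eps\frac{2\sqrt p}{T\sqrt{N'}}+\frac{C_\eps}{N'T^2},\\
\Var(\hat r)\le C_\eps N'^{-2}\{1+n'(p+q)\}\,T^7e^{(1+\eps)^2T^2/4}.
\end{gather*}
The constant $C_\eps$ depends only on $\eps$.
\end{lem}

\begin{proof}
\textbf{Step 1:} an entire approximation.

Take $h=h_0+u$ from Lemma~\ref{lem:psi}(2). Let
\[
J(a,a')=h_0(a)h_0(a')+u(a)h_0(a')+h_0(a)u(a').
\]
For $\xi\in\mathbb C^2$, put $s=\sqrt{\pi_d}\,\xi_1-\sqrt{\pi_{1-d}}\,\xi_2$ and
$S=\sqrt{\pi_d}\,\xi_1+\sqrt{\pi_{1-d}}\,\xi_2$, and define
\[
F(\xi)=T^{-2}\{J(Ts,TS)+J(-Ts,-TS)\}.
\]
By the Paley--Wiener theorem, $h_0$ and $u$ are entire, with
$|h_0'(a)|\le C_\eps e^{\eps|\im a|}$,
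$|h_0(a)|\le C_\eps(1+|a|)e^{\eps|\im a|}$ and
$|u(a)|+|u'(a)|\le C_\eps e^{|\im a|}$. Since $s$ and $S$ are inner products
of $\xi$ with real unit vectors,
\begin{equation}\label{eq:grad}
|\nabla F(\xi)|\le C_\eps(1+|\xi|)e^{(1+\eps)T|\im\xi|}.
\end{equation}
As $J$ is symmetric, $F$ is even in each coordinate. Hence
$F(\xi)=G(\xi_1^2,\xi_2^2)$ for an entire function $G(x)=\sum_kG_kx^k$ with
real coefficients. By Cauchy's estimates, $\sum_k|G_kx^k|$ grows at most
exponentially in $|x|^{1/2}$.

Let $(X)_k$ be the product of the falling factorials of $X_1,X_2$ of orders
$k_1',k_2'$, where $k=(k_1',k_2')$. Define $N'\hat r=\sum_kG_k(X)_k$, which is
a finite sum. From now on $x_l=EX_l$ and $\xi_l=\sqrt{x_l}$. Since
$E(X)_k=x^k$, we have $N'E\hat r=F(\xi)$.

\textbf{Step 2:} the bias.

Now $s=\sqrt{N'}(\sqrt p-\sqrt q)$ and $S=\sqrt{N'}(\sqrt p+\sqrt q)\ge|s|$,
so $N'r=Ss_+$. For $a\ge0$, each of $h_0(a)-a$, $h_0(-a)$ and $u(\pm a)$ is
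$O(1/(1+a))$. Therefore $F(\xi)=Sh(Ts)/T+O(T^{-2})$, that is,
\[
F(\xi)-N'r=\frac ST\{h(Ts)-(Ts)_+\}+O(T^{-2}).
\]
If $s\ge0$, then $S\le2\sqrt{N'p}$ and Lemma~\ref{lem:psi}(2) gives the
claim. If $s<0$, then $S=2\sqrt{N'p}+|s|$. The term $|s|$ contributes
$O(T^{-2})$ because $v(h(v)-v_+)$ is bounded, and Lemma~\ref{lem:psi}(2)
applies to the rest.

\textbf{Step 3:} the variance.

Let $\zeta_1,\zeta_2$ be independent standard complex normal variables, with
$E|\zeta_l|^2=1$, and let $x_l'=x_l+\xi_l\zeta_l$. For all $a,a'$,
\[
E(1+a)^{X_l}(1+a')^{X_l}=e^{x_l(a+a'+aa')}=Ee^{ax_l'+a'\overline{x_l'}} .
\]
Comparing coefficients gives $E(X)_k(X)_j=E\,x'^k\overline{x'^j}$. Apply this
to the Taylor polynomials of $G-G(x)$. Fatou's lemma on the left and dominated
convergence on the right yield
\[
\Var(N'\hat r)\le E|G(x')-G(x)|^2 .
\]

Let $\xi_l'$ be the square root of $x_l'$ with nonnegative real part. If
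$\xi_l=0$, then $\xi_l'=0$. Otherwise $|\xi_l'+\xi_l|\ge\xi_l$ gives
$|\xi_l'-\xi_l|\le|\zeta_l|$, and the identity
\[
\xi_l^2|\zeta_l|^2=|\xi_l'^2-\xi_l^2|^2
=(|\xi_l'|^2-\xi_l^2)^2+4\xi_l^2(\im\xi_l')^2
\]
gives $|\im\xi_l'|\le|\zeta_l|/2$. Integrating (\ref{eq:grad}) from $\xi$ to
$\xi'$,
\[
|G(x')-G(x)|^2\le C_\eps(1+|\xi|^2)(1+|\zeta|)^4e^{(1+\eps)T|\zeta|}.
\]
The density of $|\zeta|$ at $a>0$ is $2a^3e^{-a^2}$. Completing the square
gives the variance bound.
\end{proof}

\begin{lem}\label{lem:upper}
Let $\eps\in(0,1/4]$, $\rho\le1$ and $n\ge2/(\alpha\eps^2)$. Then
\[
w\le\sum_d\rho_d\Psi(\lambda/\rho_d)+C\eps\rho
+C_\eps\rho\,(\rho+K^{-\eps^2/4}),
\]
where $C$ is absolute and $C_\eps$ depends only on $(\eps,\alpha,\pi)$.
\end{lem}

\begin{proof}
Let $n'=(1-\eps)n$ and $T=2(1-\eps)\sqrt{\log K}\ge1$. Draw an independent
Poisson variable $n^*$ with mean $n'$. By Chebyshev's inequality,
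$P(n^*>n)\le\alpha/2$. We will not reject when $n^*>n$, so for the analysis we
may extend the sample indefinitely. The counts of the values of $(Y,D,Z)$
among the first $n^*$ observations are independent Poisson variables.

Let $\ell_d$ attain the minimum defining $\Psi(\lambda/\rho_d)$. For
$y\in\Ycal_K\setminus\{0\}$, estimate the mass of $R_d$ at the outcome $|d-y|$
by Lemma~\ref{lem:cell} with $\ell=\ell_d/y$. This mass enters $R(s,t)$ with a
weight in $[0,y]$, and the mass at the outcome $d$ has weight zero.
Substituting the estimates defines $\hat R(s,t)$.

Note that $2/(T\sqrt{N'})=(1-\eps)^{-3/2}\rho/\sqrt K$, and that the masses
$p$ of $P_{d,1-d}$ sum to $\kappa_d$. By the Cauchy--Schwarz inequality,
\[
E\hat R-R\le A^+:=C\eps\rho+C_\eps\rho^2\qquad\text{for all }s,t .
\]
If $c\le\lambda$, then $|R_d|\le\lambda$, and in the same way
\[
R-E\hat R\le A^-:=A^++\sum_d\Big\{\ell_d\lambda+(1-\eps)^{-3/2}\rho_d
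\Big(\frac1K\sum_yy^2\Gamma(\ell_d/y)^2\Big)^{1/2}\Big\}.
\]
The summand is bounded and nondecreasing in $y$. So the last square root is at
most $\bar\Gamma(\ell_d)+CK^{-1/2}$, and
$A^-\le\sum_d\rho_d\Psi(\lambda/\rho_d)+A^++C\rho(\eps+K^{-1/2})$.

Since $\rho\le1$ implies $K\le n\log K$, the variances of all the estimates
sum to at most
\[
C_\eps n^{-2}(K+n)(\log K)^{7/2}K^{1-\eps^2}\le C_\eps\rho^2K^{-\eps^2/2}.
\]
For any numbers $a_y$,
$\sup_s|\sum_y(s-y)_+a_y|\le\int_0^1|\sum_{y\le v}a_y|\,dv$, and similarly for
the weights $(y-t)_+$. Apply this to the independent centered estimates. With
Minkowski's inequality and Lemma~\ref{lem:plug}, the variable
$\mathcal E=\sup|\hat R-E\hat R|+\sup|\hat L-L|$ satisfies
$\|\mathcal E\|_2\le\sigma:=C_\eps\rho K^{-\eps^2/4}$.

Let $\hat m=\max_{s,t}(\hat R-\hat L)$. By Lemma~\ref{lem:id},
$\hat m\le m+A^++\mathcal E$ always, and $\hat m\ge m-A^--\mathcal E$ if
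$c\le\lambda$. Reject when $n^*\le n$ and $\hat m>A^++\sigma\sqrt{2/\alpha}$.
By Chebyshev's inequality, this is valid. It rejects with probability at least
$1-\alpha$ if $c\le\lambda$ and $m>A^++A^-+2\sigma\sqrt{2/\alpha}$.
\end{proof}

\subsection{Auxiliary results for the lower bounds}

The next lemma has the same exponent $T^2/4$ as Lemma~\ref{lem:cell}, which is
why the constants in the two bounds agree.

\begin{lem}\label{lem:mix}
Fix a matched pair and $\eps\in(0,1)$. Let $T\ge1$, and let $V^*$ have density
proportional to $(1+|v|)^{-6}$. For $j=0,1$, let $U_j$ equal $V_j$ with
probability $1-T^{-8}$ and the complex number $V^*+iT^2/4$ otherwise. For
$\xi\in\RR^2$ and a unit vector $a\in\RR^2$, let $M_j$ be the law of two
variables that, given $U_j$, are independent Poisson with means
$|\xi_l+a_lU_j/T|^2$. Then
\[
E|U_j|^4\le C,\qquad\chi^2(M_1,M_0)\le Ce^{-(1-\eps)T^2/4},
\]
where $C$ depends only on the pair and $\eps$.
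\end{lem}

\begin{proof}
The moment bound is immediate. Put $y=T^2/4$ and $\eps'=\eps/5$. Let $\nu$ be
the law of $V_1$ minus the law of $V_0$. Take a smooth even function
$\vartheta$ that vanishes on $[-1+\eps',1-\eps']$ and equals one outside
$(-1,1)$. Let $\psi$ have Fourier transform
$\vartheta(\omega)/(2\cosh y\omega)$. This transform and its first six
derivatives have $L^1$ norms at most $Ce^{-(1-2\eps')y}$. Hence
\begin{equation}\label{eq:psi}
|\psi(v)|+|(\psi*\nu)(v)|\le Ce^{-(1-2\eps')y}(1+|v|)^{-6},
\end{equation}
where the bound for $\psi*\nu$ uses the sixth moments of $V_0$ and $V_1$.

For a pair of counts $k=(n_1,n_2)$, let
\[
H_k(v)=\prod_{l=1}^2e^{-(\xi_l+a_lv/T)^2}\,\frac{(\xi_l+a_lv/T)^{2n_l}}{n_l!}.
\]
This is a polynomial times a Gaussian function. The Fourier transform of
$H_k(v+iy)+H_k(v-iy)$ is $2\cosh(y\omega)$ times that of $H_k$. The transform
of $\nu$ vanishes wherever $\vartheta\ne1$. So Parseval's identity gives
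\[
\int H_k\,d\nu=\int\{H_k(v+iy)+H_k(v-iy)\}\,(\psi*\nu)(v)\,dv .
\]
For complex $\zeta$ we have $|e^{-\zeta^2}|=e^{-|\zeta|^2+2(\im\zeta)^2}$. So
$|H_k(v\pm iy)|$ is $e^{T^2/8}$ times the Poisson probability of $k$ under the
means $|\xi_l+a_l(v+iy)/T|^2$. Let $M^*$ be the mixture of these Poisson laws
over $v=V^*$. By (\ref{eq:psi}),
\[
|M_1(k)-M_0(k)|\le\Big|\int H_k\,d\nu\Big|\le Ce^{-(1-4\eps')T^2/8}M^*(k).
\]
Since $M_0\ge T^{-8}M^*$, the divergence is at most
$CT^8e^{-(1-4\eps')T^2/4}\le Ce^{-(1-\eps)T^2/4}$.
\end{proof}

\begin{lem}\label{lem:lower}
Fix $\eps\in(0,1)$, $x>0$ and, for $d=0,1$, a design with size $\sigma_d^2$,
cost at most $x$ and gain $G_d$. Consider sequences with $n\to\infty$, finite
$K\to\infty$ and $\gamma\to0$ such that
\[
0<\gamma\le(1-\eps)\min\{\rho,\lambda/x\},\qquad
\limsup4\eta<\min\{\kappa_0-\sigma_0^2,\ \kappa_1-\sigma_1^2,\ k_1-k_2\}.
\]
Let $t=0$ or, if $\eta\to0$, let $t\ge0$ be any constant with
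$t^2<z_\alpha^2\min_d(1-\sigma_d^2/\kappa_d)$. Then, for large $n$,
\[
w\ge\gamma\,(G_0+G_1-o(1))+t/\sqrt N .
\]
\end{lem}

\begin{proof}
Let $n'=n+n^{2/3}$, $N'=n'\pi_0\pi_1$ and $T=2\sqrt{K/N'}/\gamma$. Then
\begin{equation}\label{eq:T}
T^2/4\ge(1-o(1))(1-\eps)^{-2}\log K,\qquad\gamma^2/K=4/(N'T^2)=o(1/n).
\end{equation}
Write design $d$ as $(\phi_d,V_0^{d,y},V_1^{d,y})$. Let
$I_j=\sum_d\int y\phi_dE(V_j^{d,y})_+dy$, so that $I_1-I_0=G_0+G_1$. Fix
$\delta>0$ and put
\[
\tau_0=-\eta+\gamma(I_0+\delta),\qquad\tau_1=\tau_0-t/\sqrt N .
\]

\textbf{Step 1:} two priors $j=0,1$ on the observed law.

For each $d$ and $y\in\Ycal_K\setminus\{0,1\}$, independently draw $U$ with the
law of $U_j$ in Lemma~\ref{lem:mix}, using the pair of design $d$ at $y$. At
the outcome $|d-y|$, give $P_{d,1-d}$ and $P_{dd}$ the respective masses
\[
p_{dy}=\frac1K\Big|\phi_d(y)+\frac{\pi_d\gamma U}2\Big|^2,\qquad
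q_{dy}=\frac1K\Big|\phi_d(y)-\frac{\pi_{1-d}\gamma U}2\Big|^2 .
\]
Determine the eight masses at the outcomes $0$ and $1$ by three requirements:
each $P_{dz}$ has the total mass implied by $k_1,k_2$;
$P_{d,1-d}\{0\}=P_{d,1-d}\{1\}$; and
$\int y\,d(P_{dd}-P_{d,1-d})=(k_1-k_2)/2$. At this point $\tau=0$. Finally, in
each $P_{dz}$ move the signed amount $\tau_j(z-\pi)|P_{dz}|$ from outcome $0$
to outcome $1$. Now $\tau=\tau_j$.

\textbf{Step 2:} the margins.

Both $Kp_{dy}$ and $Kq_{dy}$ equal $\phi_d(y)^2+O(\gamma|U|+\gamma^2|U|^2)$,
and
\[
K(p_{dy}-q_{dy})=\gamma\phi_d(y)\re U+O(\gamma^2|U|^2).
\]
As $E|U|^4\le C$, each of $p_{dy}$, $q_{dy}$ and $(p_{dy}-q_{dy})_+$ has
variance $O(\gamma^2/K^2)$. Sums over $y$ with bounded weights thus have
variance $O(\gamma^2/K)$. Also $E(\re U)_+=E(V_j^{d,y})_++O(T^{-8})$. By
Chebyshev's inequality and convergence of Riemann sums,
\[
\sum_y(p_{dy}-q_{dy})_+\le\gamma(x+o_P(1)),\qquad
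\sum_{d,y}y\,(p_{dy}-q_{dy})_+=\gamma(I_j+o_P(1)).
\]

Before the final move, both endpoint masses of $P_{dz}$ are
$(|P_{dz}|-\sigma_d^2)/2+o_P(1)$. Moreover $|\tau_j|\le\eta+o(1)$. So with
probability tending to one, all endpoint masses exceed $\eta$, the measures
$R_d$ have no mass at the endpoints, and $|R_d|\le\lambda$.

On this event, $\nu_d=R_d+(c-|R_d|)\delta_d$ satisfies Lemma~\ref{lem:id}(1)
for both $c=\lambda$ and $c=\eta$, where $\delta_d$ is the unit mass at $d$.
The first choice shows that the observed law comes from $\Theta_K(\lambda)$.
The second has $b\mu_1=\tau_j+\eta-R(1,0)=L(1,0)-R(1,0)$, which is the largest
possible value by Lemma~\ref{lem:id}(2). Hence
$m=\gamma(I_j+o_P(1))-\tau_j-\eta$. With probability tending to one,
\begin{equation}\label{eq:sep}
m<0\ \text{ under prior }0,\qquad
m>\gamma(G_0+G_1-2\delta)+t/\sqrt N\ \text{ under prior }1 .
\end{equation}
Condition each prior on all these events. This changes it by $o(1)$ in total
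variation.

\textbf{Step 3:} the priors are hard to distinguish.

Give the statistician a sample of Poisson size with mean $n'$. It contains at
least $n$ observations with probability tending to one, and the counts of the
values of $(Y,D,Z)$ are sufficient. Moments below refer to the priors before
conditioning.

Each endpoint mass is an affine function of the $p_{dy}$ and $q_{dy}$ with
bounded coefficients. Its variance is $o(1/n)$ by (\ref{eq:T}), and its mean
is bounded away from zero. Poisson laws with means $a$ and $a'$ are within
$|a-a'|/\sqrt{a'}$ in total variation. So replacing the eight endpoint masses
by their prior means changes the joint law of all counts by $o(1)$. After this
replacement, the endpoint counts are independent of the others.

The two counts attached to $(d,y)$ have means $n'\pi_{1-d}p_{dy}$ and
$n'\pi_dq_{dy}$. These have the form in Lemma~\ref{lem:mix} with
$a=(\sqrt{\pi_d},-\sqrt{\pi_{1-d}})$. By independence and (\ref{eq:T}), the
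$\chi^2$-divergence between the two laws of all interior counts is at most
\[
\big(1+Ce^{-(1-\eps)T^2/4}\big)^{2K}-1\to0 .
\]

A matched pair has equal first and second moments, so $Ep_{dy}$ and $Eq_{dy}$
do not depend on $j$. The endpoint means thus differ only through $\tau_j$.
If $t=0$, the total variation distance between the two laws of the data
therefore tends to zero. If $t>0$, we compare eight independent Poisson counts
whose means are of order $n$ and differ by $O(\sqrt n)$. Their log-likelihood
ratio is linear in the counts. By the central limit theorem, the total
variation distance tends to $2\Phi(\varsigma/2)-1$, where
\[
\varsigma^2=\frac{4t^2}{\pi_0\pi_1}\sum_{d,z}
\frac{\pi_z(z-\pi)^2|P_{dz}|^2}{|P_{dz}|-\sigma_d^2}
\le\frac{4t^2}{\min_d(1-\sigma_d^2/\kappa_d)}<4z_\alpha^2 .
\]
In both cases the limit is below $1-2\alpha$.

A valid $CS$ rejects with probability at most $\alpha$ under prior $0$. For
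large $n$ it therefore rejects with probability below $1-\alpha$ under
prior $1$. By (\ref{eq:sep}), $w\ge\gamma(G_0+G_1-2\delta)+t/\sqrt N$. Since
$\delta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:width} and Corollary \ref{cor}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:width}}]
We prove (2) first. By passing to subsequences, we may assume that
$\lambda/\rho\to x_*\in[0,\infty]$.

\textbf{Step 1:} part (2) when $x_*=0$.

By Lemma~\ref{lem:psi}(1), the claim is $w\sim z_\alpha/\sqrt N+2\lambda$.
Reject if $\hat m_0>(z_\alpha+\eps)/(2\sqrt N)$. By Lemma~\ref{lem:plug}, for
large $n$ this is valid, and it rejects with probability at least $1-\alpha$
when $m_0>(z_\alpha+\eps)/\sqrt N$. Since $m_0\ge m-2\lambda$ on
$\Theta_K(\lambda)$, we get $w\le(z_\alpha+\eps)/\sqrt N+2\lambda$.

For the lower bound we may replace $K=\infty$ by $K=n^2$, because restricting
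the outcomes to a grid cannot increase $w$. Suppose that $\lambda>0$ and fix
$\eps\le1/2$. By Lemma~\ref{lem:psi}(1) and (3), for some $x>0$ there is a
design with size at most one, cost at most $x$ and gain at least $(1-\eps)x$.
Multiplying $\phi$ and $x$ by $\eps\sqrt\kappa$ makes the size at most
$\eps^2\kappa$. Use this design for both $d$ in Lemma~\ref{lem:lower}, with
$\gamma=(1-\eps)\lambda/x$ and $t=(1-\eps)z_\alpha$. Then
\begin{equation}\label{eq:small}
w\ge\{2(1-\eps)^2-o(1)\}\lambda+t/\sqrt N .
\end{equation}
If $\lambda=0$, run the proof of that lemma with $\gamma=0$ and all
$p_{dy}=q_{dy}=0$. The two margins are then exactly $0$ and $t/\sqrt N$, so
(\ref{eq:small}) still holds. Let $\eps\to0$.

\textbf{Step 2:} part (2) when $x_*>0$.

Here $\rho=O(\lambda)\to0$, and $N^{-1/2}=o(\rho)$ because $K\to\infty$. So
the claim is
\[
w/\rho\to\sum_d\sqrt{\kappa_d}\,\Psi(x_*/\sqrt{\kappa_d})>0,
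\]
with $\Psi(\infty)$ defined as a limit. The upper bound follows from
Lemma~\ref{lem:upper}, letting $\eps\to0$ last.

For the lower bound, fix $0<x<x_*$. By Lemma~\ref{lem:psi}(3), take for each
$d$ a design with size at most one, cost at most $x/\sqrt{\kappa_d}$ and gain
at least $(1-\eps)\Psi(x/\sqrt{\kappa_d})$. Multiply its $\phi$ by
$(1-\eps)\sqrt{\kappa_d}$. Lemma~\ref{lem:lower} with $\gamma=(1-\eps)\rho$
and $t=0$ gives
\[
\liminf w/\rho\ge(1-\eps)^3\sum_d\sqrt{\kappa_d}\,\Psi(x/\sqrt{\kappa_d}).
\]
Let $\eps\to0$ and $x\uparrow x_*$.

\textbf{Step 3:} the upper bound in (1).

The procedure of Theorem~\ref{thm:location}(3), together with
$m_0\ge m-2\lambda$, gives $w\le10/\sqrt{\alpha N}+2\lambda$. This suffices if
$\lambda\le\rho$ or $n<32/\alpha$. Otherwise $\rho<\lambda\le1$, and
Lemma~\ref{lem:upper} with $\eps=1/4$ gives $w\le C\rho$.

\textbf{Step 4:} the lower bound in (1).

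Let $0<\delta\le\kappa/4$. Take a population without defiers in which
always-takers have $Y(1)=1$ and never-takers have $Y(0)=0$. Let the compliers
have binary $Y(1)$ and $Y(0)$ with means $1/2$ and
$1/2+(\eta+\delta)/(k_1-k_2)$. Then $B=\eta$, $m=\delta$ and $v\ge\kappa/4$.
Theorem~\ref{thm:location}(2) gives
\begin{equation}\label{eq:root}
w\ge(1-2\alpha)\kappa/(4\sqrt n)\qquad\text{for all }n .
\end{equation}

If the lower bound in (1) fails, then
$w=o(n^{-1/2}+\min\{\lambda,\rho\})$ along some sequence of
$(n,K,\eta,\lambda)$. By (\ref{eq:root}),
$\sqrt n\min\{\lambda,\rho\}\to\infty$. Hence $n,K\to\infty$ and
$w\ll\min\{\lambda,\rho\}$. Put $\lambda'=(w\min\{\lambda,\rho\})^{1/2}$, so
that $w\ll\lambda'\ll\min\{\lambda,\rho\}$ and $\lambda'\to0$.

With $t=0$, the proof of (\ref{eq:small}) applies to $\lambda'$ and does not
need $\eta\to0$, since $4\eta\le\kappa/2<(1-\eps^2)\kappa$. The width is
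nondecreasing in $\lambda$. Taking $\eps=1/4$, we get $w\ge\lambda'$
eventually, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Part (1) follows from Theorem~\ref{thm:width}(1). In part (2), $K\to\infty$
and $\eta/\rho\to0$, so Theorem~\ref{thm:width}(2) gives $w\sim2\eta$.

For the remaining claims, take the priors behind (\ref{eq:small}) with $t=0$.
They have the same value $\tau_0=\tau_1$, and hence the same $\beta$. By Step 3
of the proof of Lemma~\ref{lem:lower}, the laws of the data under them are
within $o(1)$ in total variation. A valid $CS$ thus rejects with probability
at most $\alpha+o(1)$ on average over prior $1$, and so at some $\theta$
satisfying (\ref{eq:sep}). The margin there exceeds any fixed multiple of
$\eta$ below $2\eta$ once the constants $\eps$ and $\delta$ of the construction
are small enough.
\end{proof}

\end{document}
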